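\documentclass[10pt]{article}
\usepackage{natbib,fullpage,booktabs,amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Federated Optimization with Clients in Different Smoothness Regimes:\\
The Second-Roughest Client Sets the Communication Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Universal federated methods adapt to an unknown smoothness class, but their guarantees place all clients in the same class.
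We let each convex client have its own modulus of smoothness and determine the minimax error after $T$ rounds with $K$ exact local oracle calls per round.
The answer is tight up to absolute constants for every list of moduli once $T\gtrsim\log(2K)$.
The roughest client does not appear in its communication term: for H\"older exponents $\alpha_1\le\alpha_2\le\dots\le\alpha_m$, the error is of order $T^{-(1+\alpha_2)}+(KT)^{-(1+3\alpha_1)/2}$.
With enough local steps, one nonsmooth client among smooth ones therefore permits the rate $1/T^2$, while two force the rate $1/T$.
A single method attains these rates with a logarithmic overhead in rounds, without knowing the moduli, the identity of the roughest client, or the distance to a solution.
\end{abstract}

\section{Introduction}

In federated learning (FL), $m$ clients cooperate through a server to solve
\begin{equation}\label{eq:prob}
\min_{x\in\R^d}F(x):=\frac1m\sum_{i=1}^mF_i(x),
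\end{equation}
where only client $i$ can evaluate $F_i$. Communication is expensive, so each client takes $K$ local steps in each of the $T$ rounds. Good step sizes depend on the smoothness of the losses, which is rarely known.

\citet{adafed} recently addressed this with AdaFed. With one choice of parameters and exact gradients, its convex rate is $O(1/T)$ if every $F_i$ is smooth, $\widetilde O(1/\sqrt T)$ if every $F_i$ is Lipschitz, and $\widetilde O(T^{-(1+\alpha)/2})$ if every $F_i$ is $\alpha$-H\"older smooth. No similarity between the losses is required. Each of these statements does require, however, that all clients belong to the same class.

Heterogeneous data can change the class itself. The expected hinge loss is smooth for a client whose features have a regular density, and nonsmooth for a client with a few data points. The average $F$ inherits the worst regularity among the clients, and so do the rates of methods that only follow $\nabla F$. A client, on the other hand, can resolve the kinks of its own loss without communicating. This leads to our question:

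\emph{When clients lie in different smoothness regimes, whose regime determines the number of rounds, and can a method attain that number without being told any of the regimes?}

\subsection{Our contributions}
We answer both parts for convex losses and exact first-order oracles. Let $\omega_i(r)$ bound the change of $\nabla F_i$ over distance $r$, for example $\omega_i(r)=L_ir^{\alpha_i}$. Define
\begin{equation}\label{eq:moduli}
\bar\omega(r):=\frac1m\sum_{i=1}^m\omega_i(r),\qquad
\omega_-(r):=\frac1m\Big(\sum_{i=1}^m\omega_i(r)-\max_i\omega_i(r)\Big).
\end{equation}
For a bound $D$ on the initial distance to a solution, set
\begin{equation}\label{eq:rate}
\cE(T,D):=\underbrace{\frac DT\,\omega_-\!\Big(\frac DT\Big)}_{\text{communication}}
+\underbrace{\frac D{\sqrt{KT}}\,\bar\omega\Big(\frac D{(KT)^{3/2}}\Big)}_{\text{local computation}}.
\end{equation}
\begin{itemize}[leftmargin=1.5em,itemsep=0.25em]
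\item \textbf{Minimax rate.} For every list of moduli and all $T\gtrsim\log(2K)$, the minimax error is $\cE(T,D)$ up to absolute constants. The lower bound covers all randomized algorithms. Table~\ref{tab:rates} lists some special cases.
\item \textbf{Algorithm.} We introduce MixFed, a method whose only parameter is an initial radius $\eta$. It treats all clients alike and exchanges $O(1)$ vectors per client and round.
\item \textbf{Clientwise universality.} MixFed reaches error $\cE(T,D)$ within $O\big(\log(2m)\,[(1+\log(D/\eta))T+\log K]\big)$ rounds, for all $T$ and all moduli at once. In contrast, a single nonsmooth client holds AdaFed to $\Omega(1/\sqrt T)$ for every $K$.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Dependence on $T$ and $K$ for convex losses and exact oracles, with the other parameters fixed. The upper bounds for AdaFed are from \citet{adafed}, and its lower bounds are from Proposition~\ref{prop:adafed}. MixFed attains the last column.}
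\label{tab:rates}
\begin{tabular}{lll}
\toprule
\textbf{Clients} & \textbf{AdaFed} & \textbf{Minimax rate}\\
\midrule
All smooth & $O(1/T)$ & $1/T^2$\\
One nonsmooth, the rest smooth & $\Omega(1/\sqrt T)$ & $1/T^2+1/\sqrt{KT}$\\
At least two nonsmooth & $\Omega(1/\sqrt T)$ & $1/T+1/\sqrt{KT}$\\
Common exponent $\alpha$ & $\widetilde O(T^{-(1+\alpha)/2})$ & $T^{-(1+\alpha)}+(KT)^{-(1+3\alpha)/2}$\\
Exponents $\alpha_1\le\dots\le\alpha_m$ & not analyzed & $T^{-(1+\alpha_2)}+(KT)^{-(1+3\alpha_1)/2}$\\
\bottomrule
\end{tabular}
\end{table}

Two obstacles shape the method. First, quadratic consensus penalties would have to be tuned client by client, because a common penalty controls only the mean-square disagreement. We use an exponential penalty, which keeps \emph{every} local model close to the server. Second, even this closeness is not enough for the roughest client, so its own model may have to be the output. We show that one scalar test per client produces a good output, whether or not it identifies that client.

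Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:alg} describes the method, and Section~\ref{sec:conv} states the results and outlines the argument. Complete proofs are in Appendices~\ref{app:prelim}--\ref{app:lower}.

\section{Related Work}\label{sec:related}

\noindent\textbf{Universal methods and gradient sliding.}
The methods of \citet{nesterov} and \citet{lan2015} adapt optimally to H\"older smoothness. \citet{grimmer} extends Nesterov's analysis to sums with different exponents. His oracle evaluates the whole sum, which corresponds to $K=1$. Gradient sliding \citep{lan2016,lanouyang,kovalev} separates the oracle costs of two summands. It already shows that a \emph{designated} nonsmooth summand need not increase the number of gradients of a smooth one. With known roles and constants, this gives the upper bound in the second row of Table~\ref{tab:rates}. The closest adaptive result is that of \citet{wu2026}, whose sliding method needs no problem constants and handles one designated H\"older summand plus one smooth summand. We allow any number of rough summands with arbitrary moduli, designate none of them, and prove a matching lower bound.

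\medskip
\noindent\textbf{Round complexity of distributed optimization.}
\citet{arjevani} proved the communication lower bounds $1/T^2$ and $1/T$ for smooth and for Lipschitz clients. For clients with known Lipschitz constants $G_i$, the methods of \citet{lanleezhou} and \citet{scaman} use $O(1/\varepsilon)$ rounds and $O(1/\varepsilon^2)$ local steps. The bounds of \citet{scaman} depend on $(\frac1m\sum_iG_i^2)^{1/2}$ and are optimal in the worst case over all constants with that root mean square. Formula~\eqref{eq:rate} is tight for each individual list of constants. It replaces the root mean square by the mean, and omits the largest constant from the communication term. We know of no earlier characterization for clients in different regimes, even with known parameters.

\medskip
\noindent\textbf{Borrowed techniques.}
Our outer loop follows the gap reduction of bundle-level methods \citep{lan2015} and the ball expansion of \citet{chen}. The local steps use control variates as in SCAFFOLD \citep{scaffold}. Their step sizes use the displacement accumulator of \citet{ene}, which AdaFed applies at the server. Exponential penalties on accumulated constraint violation are classical in multiplier methods \citep{tseng} and also appear in online learning \citep{sinha}. The lower bound adapts the split chains of \citet{arjevani} and \citet{woodworth}, and the smoothed and randomly rotated max functions of \citet{guzman} and \citet{diakonikolas}.

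\section{Algorithm Design}\label{sec:alg}

\noindent\textbf{Notation.}
Norms are Euclidean, and the initial point is the origin. We write $B_R$ for the closed ball of radius $R$ around it and $\Pi_R$ for the projection onto $B_R$. An oracle call at $y$ returns $F_i(y)$ and a subgradient $\nabla F_i(y)$. In one \emph{round}, the server sends messages, each client makes at most $K$ adaptive calls to its own oracle, and the clients reply. The symbols $c,C$ denote positive absolute constants, and $\lesssim,\asymp$ hide only such constants unless we say otherwise.

\medskip
\noindent\textbf{Algorithm overview.}
Algorithm~\ref{alg:outer} stores a model $x\in B_R$, affine minorants $\ell_i\le F_i$ with mean $\ell$, and a number $\gamma$ such that
\begin{equation}\label{eq:inv}
F(x)-\min_{B_R}\ell\le\gamma R,\qquad\|\nabla\ell\|\le\gamma.
\end{equation}
Both conditions are computable, since $\min_{B_R}\ell=\ell(0)-R\|\nabla\ell\|$. Each call to Algorithm~\ref{alg:epoch}, called an \emph{epoch}, tries to halve $\gamma$. If it cannot, then either the length parameter $n$ or the radius $R$ is doubled.

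The epoch uses weights $\pi_i>0$ with $\frac1m\sum_i\pi_i\le1$. MixFed takes $\pi_i=1$. Other weights are needed only to remove a logarithm when the moduli are known.

\begin{algorithm}[t]
\caption{Federated method for mixed regimes (MixFed)}\label{alg:outer}
\begin{algorithmic}
\REQUIRE initial radius $\eta>0$; local-step count $K\ge1$.
\STATE Set $x:=0$, $\ell_i:=F_i(0)+\ip{\nabla F_i(0)}{\cdot}$, $\gamma:=\|\nabla\ell\|$, $R:=\eta$, $n:=1$. Stop if $\gamma=0$.
\LOOP
\STATE $(x^+,\{\ell_i^+\}):=\textsc{Epoch}(x,\{\ell_i\},\gamma,R,n)$ and $\ell^+:=\frac1m\sum_i\ell_i^+$.
\IF{$F(x^+)-\min_{B_R}\ell^+>\gamma R/4$}
\STATE $n:=2n$. \hfill(\emph{fail})
\ELSIF{$\|\nabla\ell^+\|>\gamma/2$}
\STATE $R:=2R$. \hfill(\emph{expand})
\ELSE
\STATE $x:=x^+$, $\ell_i:=\ell_i^+$ for all $i$, and $\gamma:=\gamma/2$. \hfill(\emph{accept})
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
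\caption{$\textsc{Epoch}(x,\{\ell_i\},\gamma,R,n)$. The client index is omitted from local variables where it is clear.}\label{alg:epoch}
\begin{algorithmic}
\STATE Set $E:=\gamma R$, $\rho:=16R$, $\Gamma:=nE/(2R^2)$, $A_k:=nK+k$, and $z_0:=x$.
\STATE \textbf{Client} $i$ defines $\varphi_i:=F_i-\ell_i$ and $\Psi_i(W):=\pi_inE\cosh(\|W\|/\rho)$.
\STATE \textbf{Client} $i$ sets $u_0:=p_0:=x$, $W_0:=0$, and $q_1:=\pi_inKE/(4R^2)$.
\FOR{$t=1,\dots,31n$}
\FOR{each \textbf{client} $i$ \textbf{in parallel}}
\STATE $\kappa_t:=2\Psi_i(W_{t-1})/\rho^2$.
\FOR{$k=(t-1)K+1,\dots,tK$}
\STATE Query $y_k:=u_{k-1}+(p_{k-1}-u_{k-1})/A_k$ and set $h_k:=F_i(y_k)+\ip{\nabla F_i(y_k)}{\cdot-y_k}$.
\STATE $p_k:=\argmin_{p\in B_R}\big\{\ip{\nabla h_k-\nabla\ell_i-\nabla\Psi_i(W_{t-1})}{p}+\frac{\kappa_t}2\|p-z_{t-1}\|^2+\frac{q_k}2\|p-p_{k-1}\|^2\big\}$.
\STATE $u_k:=u_{k-1}+(p_k-u_{k-1})/A_k$ and $q_{k+1}^2:=q_k^2\big(1+\|p_k-p_{k-1}\|^2/(4R^2)\big)$.
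\ENDFOR
\STATE Let $\bar p_t$ be the mean of this round's $p_k$. Send $w_{i,t}:=\nabla\Psi_i(W_{t-1})+\kappa_t(z_{t-1}-\bar p_t)$.
\ENDFOR
\STATE \textbf{Server} broadcasts $z_t:=\Pi_R\big(z_{t-1}-\Gamma^{-1}(\nabla\ell+\frac1m\sum_iw_{i,t})\big)$.
\STATE Each \textbf{client} sets $W_t:=W_{t-1}+z_t-\bar p_t$.
\ENDFOR
\STATE Set $\bar z:=(nx+\sum_tz_t)/(32n)$, $\hat u_i:=u_{i,31nK}$, and $\ell_i^+:=(nK\ell_i+\sum_kh_{i,k})/(32nK)$.
\STATE Choose $\hat\imath\in\argmax_i\{\varphi_i(\bar z)-\varphi_i(\hat u_i)\}$.
\STATE \textbf{Output:} $\{\ell_i^+\}$, and the point $x^+\in\{\bar z,\hat u_{\hat\imath}\}$ with the smaller value of $F$.
\end{algorithmic}
\end{algorithm}

A local step costs one oracle call and one projection onto a ball. Selecting $x^+$ takes three further rounds, to evaluate the losses at $\bar z$, $\hat u_i$ and $\hat u_{\hat\imath}$. An epoch thus lasts at most $34n$ rounds.

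\medskip
\noindent\textbf{Motivation for the penalty and the output rule.}
The vector $W_{i,t}$ accumulates the disagreement between client $i$ and the server. At the end of an epoch,
\begin{equation}\label{eq:W}
\bar z-\hat u_i=\frac{W_{i,31n}}{32n}.
\end{equation}
The curvature of $\cosh$ equals its value. A bound on the \emph{mean} penalty therefore gives both a safe server step size and a bound of order $R\log(2m)/n$ on the \emph{largest} disagreement. Neither involves the moduli.

The output rule looks for the client that would lose most by moving to $\bar z$. If this is the roughest client, we can keep its model. If it is another client, the roughest one loses no more than that client does, and $\bar z$ is good enough.

\section{Convergence Analysis}\label{sec:conv}

A \emph{modulus} is a nondecreasing function $\omega:(0,\infty)\to[0,\infty)$ for which $\omega(r)/r$ is nonincreasing.

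\begin{assumption}\label{ass:mod}
Each $F_i:\R^d\to\R$ is convex, and there is a modulus $\omega_i$ such that $\|g-g'\|\le\omega_i(r)$ whenever $g\in\partial F_i(y)$, $g'\in\partial F_i(y')$ and $\|y-y'\|\le r$.
\end{assumption}

\begin{assumption}\label{ass:min}
$F$ has a minimizer $x^\star\in B_D$. We write $F^\star:=F(x^\star)$.
\end{assumption}

An $L$-smooth loss has modulus $Lr$, and a $G$-Lipschitz loss has modulus $2G$. Sums such as $2G+Lr$ are also allowed. Our first observation is that AdaFed cannot use its local steps to absorb even one nonsmooth client. The proof is in Appendix~\ref{app:adafed}.

\begin{proposition}[One nonsmooth client slows AdaFed]\label{prop:adafed}
Fix $m$ and the step-size parameters of AdaFed. There are $x^\star\in\R$ and $c'>0$ with the following property. For $F_1(x)=m|x-x^\star|$ and $F_2=\dots=F_m=0$, the output $\bar x_T$ of AdaFed with exact gradients satisfies $\E[F(\bar x_T)-F^\star]\ge c'/\sqrt T$ for all $T$, all $K$, and all local scales allowed by its universal convergence theorem.
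\end{proposition}

\subsection{Main results}

\begin{theorem}[Clientwise universal convergence]\label{thm:upper}
Suppose Assumptions~\ref{ass:mod} and~\ref{ass:min} hold and $\eta\le D$. For every real $T\ge1$, the model of Algorithm~\ref{alg:outer} satisfies $F(x)-F^\star\le\cE(T,D)$ at all times after
\[
C\lambda\Big[\Big(1+\log\frac D\eta\Big)T+\log K\Big]
\]
rounds, where:

\smallskip
\noindent\textbf{(i) Unknown moduli.} For $\pi_i=1$, we have $\lambda=\log(68m)$.

\noindent\textbf{(ii) Known moduli.} For the weights in~\eqref{eq:weights}, we have $\lambda=6$.
\end{theorem}

The algorithm never uses $D$, so the theorem applies to any $\eta>0$ with $D=\max\{\eta,\|x^\star\|\}$.

\begin{theorem}[Lower bound]\label{thm:lower}
Fix integers $m,K,T\ge1$, moduli $\omega_1,\dots,\omega_m$, and $D>0$. In every sufficiently large dimension, and for every randomized $T$-round algorithm with output $\hat x$, some instance satisfying Assumptions~\ref{ass:mod} and~\ref{ass:min} has
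\[
\E[F(\hat x)-F^\star]\ge c\,\cE(T,D).
\]
The algorithm may know the moduli and $D$, send arbitrary messages, and query arbitrary points.
\end{theorem}

Let $\mathcal M(T)$ be the minimax expected error of $T$-round algorithms on this class, maximized over the dimension.

\begin{corollary}[Minimax rate]\label{cor:minimax}
If $T\ge C\log(2K)$, then $\mathcal M(T)\asymp\cE(T,D)$.
\end{corollary}

We give two examples. First, suppose that $m_0\ge1$ clients have modulus $G$ and that the other $m-m_0\ge2$ clients have modulus $Lr$. Then
\[
\mathcal M(T)\asymp\frac{m_0-1}{m}\,\frac{GD}{T}+\frac{m-m_0}{m}\,\frac{LD^2}{T^2}+\frac{m_0}{m}\,\frac{GD}{\sqrt{KT}}.
\]
The $1/T$ term appears only with the second nonsmooth client.

Second, let $m\ge2$ and $\omega_i(r)=L_ir^{\alpha_i}$, with $L_i>0$ and $0\le\alpha_1\le\dots\le\alpha_m\le1$. Up to constants depending on these parameters and $D$, we have $\bar\omega(r)\asymp r^{\alpha_1}$ and $\omega_-(r)\asymp r^{\alpha_2}$ for $r\le D$. This gives the last row of Table~\ref{tab:rates}. Local steps improve the minimax rate until
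\[
K\asymp T^{(1+2\alpha_2-3\alpha_1)/(1+3\alpha_1)},
\]
and not beyond. This threshold is $1$ if all clients are smooth, $T$ if two are nonsmooth, and $T^3$ if one is nonsmooth and the rest are smooth.

\subsection{Proof sketch}

Consider an epoch that starts with gap at most $E=\gamma R$. We track the relaxed objective
\begin{equation}\label{eq:Phi}
\Phi:=\ell(\bar z)+\frac1m\sum_i\varphi_i(\hat u_i),
\end{equation}
in which each client is evaluated at its own model. Each client runs one accelerated sequence through the whole epoch. Its error therefore depends on $nK$, and this produces the second term of~\eqref{eq:rate}.

Once that error is small, the client and server inequalities combine to bound the relaxed objective plus the penalties. All residuals $\varphi_i$ are nonnegative, and the relaxed objective can fall by at most $E$. Hence the mean penalty stays below $34nE$. This justifies the server step size by induction, and it gives
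\[
\Phi\le\min_{B_R}\ell^++\frac E8,\qquad\max_i\|\bar z-\hat u_i\|\le\frac\sigma2,\qquad\sigma:=\frac{\lambda R}{n}.
\]
Moving the model of client $i$ by $\sigma$ increases $\varphi_i$ by at most a small fraction of its value plus $O(\sigma\omega_i(\sigma))$. The output rule avoids this charge for the largest $\omega_i(\sigma)$, leaving $\sigma\omega_-(\sigma)$. An epoch therefore cannot fail when $\cE(n/\lambda,R)\le cE$. The required lengths grow geometrically as $\gamma$ is halved, so their sum is dominated by the last one.

For the lower bound, we split the clients into two groups, each carrying at least half of $\omega_-$, and give them the odd and even links of a chain. Each round reveals at most one link. A second instance, in which all clients hold multiples of one function, gives the local term.

\section{Conclusion}

When clients differ in smoothness, the minimax error has two parts. Every client contributes to the local computation term, and every client except the roughest contributes to the communication term. This rate can be attained up to logarithmic factors without knowing the moduli or which client is the roughest.

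Our results concern convex losses, full participation and exact oracles. Unlike AdaFed, MixFed uses function values. Its absolute constants are large, and we have not tested it numerically. We do not know whether the factors $\log(2m)$ and $1+\log(D/\eta)$ are necessary for an untuned method. Stochastic oracles and nonconvex clients also remain to be treated.

\appendix

\section{Preliminary}\label{app:prelim}

\subsection{Auxiliary Lemmas}

Sums, positive multiples and minima of moduli are moduli, so $\bar\omega$ and $\omega_-$ are moduli. Every modulus satisfies $\omega(r)\le\omega(ar)\le a\omega(r)$ for $a\ge1$. Hence, for all $T,R>0$ and $a\ge1$,
\begin{equation}\label{eq:scale}
a^{-2}\cE(T,R)\le\cE(aT,R)\le a^{-1/2}\cE(T,R),\qquad
a\,\cE(T,R)\le\cE(T,aR)\le a^2\cE(T,R).
\end{equation}
The next lemma is the inexact descent inequality of \citet{nesterov}, written for a general modulus.

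\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass:mod}, for all $u,y\in\R^d$, $g\in\partial F_i(u)$ and $r>0$,
\[
F_i(y)\le F_i(u)+\ip{g}{y-u}+\frac{\omega_i(r)}{2r}\big(\|y-u\|^2+r^2\big).
\]
\end{lemma}
\begin{proof}
Integration along the segment bounds $F_i(y)-F_i(u)-\ip g{y-u}$ by $\int_0^{\|y-u\|}\omega_i(s)\,ds$. Now use $\omega_i(s)\le\omega_i(r)\max\{1,s/r\}$ and $\int_0^a\max\{1,s/r\}\,ds\le(a^2+r^2)/(2r)$.
\end{proof}

\begin{lemma}\label{lem:move}
Let $\varphi_i=F_i-\ell_i$, where $\ell_i\le F_i$ is affine. If $\sigma>0$ and $\|y-u\|\le\sigma$, then
\[
\varphi_i(y)-\varphi_i(u)\le\varphi_i(u)/128+66\,\sigma\omega_i(\sigma).
\]
\end{lemma}
\begin{proof}
Lemma~\ref{lem:descent} also holds for $\varphi_i$. Take $g\in\partial\varphi_i(u)$ and $r=\sigma$. At the point $u-128(y-u)$, nonnegativity of $\varphi_i$ gives
\[
0\le\varphi_i(u)-128\ip g{y-u}+\tfrac12(128^2+1)\sigma\omega_i(\sigma).
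\]
Thus $\ip g{y-u}\le\varphi_i(u)/128+65\sigma\omega_i(\sigma)$. At the point $y$, the same lemma gives $\varphi_i(y)-\varphi_i(u)\le\ip g{y-u}+\sigma\omega_i(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:cosh}
If $\|\delta\|\le2R$, then $\Psi_i(W+\delta)\le\Psi_i(W)+\ip{\nabla\Psi_i(W)}\delta+\Psi_i(W)\|\delta\|^2/\rho^2$.
\end{lemma}
\begin{proof}
Let $a=\|W\|/\rho$. The smooth function $\cosh(\|W\|/\rho)$ has radial Hessian eigenvalue $\cosh(a)/\rho^2$ and tangential eigenvalues $\sinh(a)/(a\rho^2)\le\cosh(a)/\rho^2$. So $\nabla^2\Psi_i\preceq(\Psi_i/\rho^2)I$. On the segment from $W$ to $W+\delta$, we have $\Psi_i\le e^{1/8}\Psi_i(W)\le2\Psi_i(W)$. Taylor's theorem gives the claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:adafed}}\label{app:adafed}

\begin{proof}
In round $t$ of AdaFed, each client takes $K$ subgradient steps of size $\tau_t\eta_t$ from $x_t$, where $(K-1)\tau_t\le1/t$. With $\bar g_t$ the mean of all $mK$ subgradients, the server sets
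\[
x_{t+1}=x_t-\eta_t\bar g_t,\qquad\eta_{t+1}^{-2}=\eta_t^{-2}+\|\bar g_t\|^2/\eta^2.
\]
The output is uniform on $\{x_1,\dots,x_T\}$.

Let $a_t:=(\eta_1^{-2}+(t-1)\eta^{-2})^{-1/2}$ and $b_t:=\sum_{k\ge0}(-1)^ka_{t+k}$. Then $b_t+b_{t+1}=a_t$. The sequence $a_t$ is decreasing and convex, so $b_t\ge b_{t+1}>0$ and $b_t\ge a_t/2$. Choose $t_0>2m$ with $\sum_{s=2m}^{t_0-1}a_s>ma_1$, and define
\[
d_t:=b_{t_0}+\sum_{s=t}^{t_0-1}a_s\quad(t\le t_0),\qquad d_t:=(-1)^{t-t_0}b_t\quad(t\ge t_0).
\]
Then $d_{t+1}=d_t-a_t\operatorname{sign}(d_t)$ and $|d_t|\ge a_t/2$. Moreover, $|d_t|>ma_t/t$ for every $t$. This follows from the choice of $t_0$ if $t\le2m$, and from $|d_t|\ge a_t/2$ otherwise.

Take $x_1=0$ and $x^\star=-d_1$. Suppose that $x_t-x^\star=d_t$ and $\eta_t=a_t$. The queries of client $1$ lie within $m(K-1)\tau_ta_t\le ma_t/t$ of $x_t$, so none reaches $x^\star$. Hence $\bar g_t=\operatorname{sign}(d_t)$, and both identities hold at $t+1$. By induction, $F(x_t)-F^\star=|d_t|\ge a_T/2$ for all $t\le T$.
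\end{proof}

\section{Upper bound}\label{app:upper}

Assumption~\ref{ass:mod} holds throughout this section. In the four lemmas below, we fix an epoch whose input satisfies $x\in B_R$, $\ell_i\le F_i$ and~\eqref{eq:inv}. All points $y_k,p_k,u_k,z_t$ then lie in $B_R$. Also $\ell_i^+\le F_i$, because $\ell_i^+$ is an average of minorants.

For an analysis parameter $r>0$, write $\log_2^+a:=\log_2\max\{a,1\}$ and define
\[
M_i:=\frac{\omega_i(r)}{rnK},\qquad
\cL_i:=\frac{\pi_inE}2+\frac{2M_iR^2}K\log_2^+\frac{8M_i^2}{q_{i,1}^2}+496\,n^2Kr\omega_i(r).
\]

\begin{lemma}[One client]\label{lem:client}
For every $t\le31n$ and $v\in B_R$,
\begin{align*}
(n+t)\varphi_i(u_{tK})+\Psi_i(W_t)\le{}&n\varphi_i(x)+\Psi_i(0)+\frac1K\sum_{k=1}^{tK}(h_k-\ell_i)(v)+\cL_i\\
&+\sum_{s=1}^t\Big[\ip{w_{i,s}}{z_s-v}+\frac{\kappa_s}2\|z_s-z_{s-1}\|^2\Big].
\end{align*}
\end{lemma}
\begin{proof}
Let $g_k:=\nabla h_k-\nabla\ell_i$ and $\delta_k:=p_k-p_{k-1}$. We have $u_k-y_k=\delta_k/A_k$, $A_ku_k=A_{k-1}u_{k-1}+p_k$, and $nK\le A_k\le32nK$. Lemma~\ref{lem:descent} and $h_k-\ell_i\le\varphi_i$ give
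\begin{align}
A_k\varphi_i(u_k)&\le A_k(h_k-\ell_i)(u_k)+\frac{M_i}2\|\delta_k\|^2+16nKr\omega_i(r)\notag\\
&\le A_{k-1}\varphi_i(u_{k-1})+(h_k-\ell_i)(v)+\ip{g_k}{p_k-v}+\frac{M_i}2\|\delta_k\|^2+16nKr\omega_i(r).\label{eq:c1}
\end{align}
For a step $k$ in round $s$, put $\tilde w_k:=\nabla\Psi_i(W_{s-1})+\kappa_s(z_{s-1}-p_k)$. The mean of these vectors over the round is $w_{i,s}$. Optimality of $p_k$ gives $\ip{g_k-\tilde w_k+q_k\delta_k}{p_k-v}\le0$, that is,
\begin{equation}\label{eq:c2}
\ip{g_k}{p_k-v}\le\ip{\tilde w_k}{z_s-v}-\ip{\tilde w_k}{z_s-p_k}+\frac{q_k}2\big(\|v-p_{k-1}\|^2-\|v-p_k\|^2-\|\delta_k\|^2\big).
\end{equation}
Next, $2\ip{z_{s-1}-p_k}{z_s-p_k}\ge\|z_s-p_k\|^2-\|z_s-z_{s-1}\|^2$. Averaging over round $s$, and using convexity of $\|\cdot\|^2$ and then Lemma~\ref{lem:cosh}, we get
\begin{align}
\frac1K\sum_k\ip{\tilde w_k}{z_s-p_k}&\ge\ip{\nabla\Psi_i(W_{s-1})}{z_s-\bar p_s}+\frac{\kappa_s}2\|z_s-\bar p_s\|^2-\frac{\kappa_s}2\|z_s-z_{s-1}\|^2\notag\\
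&\ge\Psi_i(W_s)-\Psi_i(W_{s-1})-\frac{\kappa_s}2\|z_s-z_{s-1}\|^2.\label{eq:c3}
\end{align}

We now bound the terms involving $q_k$ and $M_i$. The sequence $q_k$ is nondecreasing, and $q_{k+1}-q_k\le q_k\|\delta_k\|^2/(8R^2)$. Summation by parts gives
\begin{equation}\label{eq:c4}
\sum_{k=1}^{tK}\frac{q_k}2\big(\|v-p_{k-1}\|^2-\|v-p_k\|^2\big)\le2R^2q_{tK}\le2R^2q_1+\sum_{k=1}^{tK}\frac{q_k}4\|\delta_k\|^2.
\end{equation}
The remaining coefficient of $\|\delta_k\|^2$ is $M_i/2-q_k/4$. It is positive only on the initial segment of indices with $q_k<2M_i$, and on that segment $q_{k+1}^2\le2q_k^2<8M_i^2$. Since $a\le\log_2(1+a)$ on $[0,1]$, we have $\|\delta_k\|^2\le4R^2\log_2(q_{k+1}^2/q_k^2)$. Therefore
\begin{equation}\label{eq:c5}
\sum_{k=1}^{tK}\Big(\frac{M_i}2-\frac{q_k}4\Big)\|\delta_k\|^2\le2M_iR^2\log_2^+\frac{8M_i^2}{q_1^2}.
\end{equation}
Sum~\eqref{eq:c1} over $k\le tK$, divide by $K$, and insert~\eqref{eq:c2}--\eqref{eq:c5}. The claim follows from $2R^2q_1/K=\pi_inE/2$ and $16t\le496n$.
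\end{proof}

\begin{lemma}[Relaxed gap and disagreement]\label{lem:relaxed}
Suppose that $\frac1m\sum_i\cL_i\le nE$ for some $r>0$. Let $\Phi$ be as in~\eqref{eq:Phi}, and let $a_i:=2n\|\bar z-\hat u_i\|/R$. Then
\[
\Phi\le\min_{B_R}\ell^++\frac E8,\qquad\frac1m\sum_i\varphi_i(\hat u_i)\le2E,\qquad\frac1m\sum_i\pi_i\cosh a_i\le34.
\]
\end{lemma}
\begin{proof}
Let $\bar\varphi_t,\bar\Psi_t,\bar\kappa_t,\bar w_t$ be the means over clients of $\varphi_i(u_{i,tK}),\Psi_i(W_{i,t}),\kappa_{i,t},w_{i,t}$. Put $\bar z_t:=(nx+\sum_{s=1}^tz_s)/(n+t)$. For $v\in B_R$, the projected server step and the fact that $\ell$ is affine give
\begin{align*}
\ip{\nabla\ell+\bar w_s}{z_s-v}&\le\frac\Gamma2\big(\|v-z_{s-1}\|^2-\|v-z_s\|^2-\|z_s-z_{s-1}\|^2\big),\\
(n+t)\ell(\bar z_t)&=n\ell(x)+t\ell(v)+\sum_{s=1}^t\ip{\nabla\ell}{z_s-v}.
\end{align*}
Suppose that $\bar\kappa_s\le\Gamma$ for all $s\le t$. Combine these two relations with the mean of Lemma~\ref{lem:client} over clients. Since $\bar\Psi_0\le nE$, we obtain
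\begin{equation}\label{eq:master}
(n+t)\big(\ell(\bar z_t)+\bar\varphi_t\big)+\bar\Psi_t\le nF(x)+\frac1{mK}\sum_i\sum_{k=1}^{tK}h_{i,k}(v)+2nE+\frac\Gamma2\|v-x\|^2.
\end{equation}
For $v=x$, the right side is at most $(n+t)F(x)+2nE$. By~\eqref{eq:inv}, $\ell(\bar z_t)\ge F(x)-E$. Thus
\begin{equation}\label{eq:energy}
(n+t)\bar\varphi_t+\bar\Psi_t\le(n+t)E+2nE\le34nE.
\end{equation}
Because $\bar\varphi_t\ge0$, it follows that $\bar\kappa_{t+1}=2\bar\Psi_t/\rho^2\le68nE/(256R^2)\le\Gamma$. We also have $\bar\kappa_1\le2nE/\rho^2\le\Gamma$. By induction, \eqref{eq:master} and~\eqref{eq:energy} hold for every $t\le31n$.

Take $t=31n$. Then~\eqref{eq:energy} and~\eqref{eq:W} give the last two claims. In~\eqref{eq:master}, use $F(x)\le\ell(v)+E$ and $\frac\Gamma2\|v-x\|^2\le nE$. This yields $32n\Phi\le32n\,\ell^+(v)+4nE$ for all $v\in B_R$, which is the first claim.
\end{proof}

\begin{lemma}[Any one client can be omitted]\label{lem:omit}
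Under the hypothesis of Lemma~\ref{lem:relaxed}, fix any client $j$. For $i\ne j$, let $\sigma_i>0$ satisfy $\sigma_i\ge\|\bar z-\hat u_i\|+\|\bar z-\hat u_j\|$. Then
\[
F(x^+)\le\Phi+\frac E{32}+\gamma\|\bar z-\hat u_j\|+\frac{132}m\sum_{i\ne j}\sigma_i\omega_i(\sigma_i).
\]
\end{lemma}
\begin{proof}
For $i\ne j$, let $c_i:=\varphi_i(\hat u_i)/128+66\sigma_i\omega_i(\sigma_i)\ge0$. Lemma~\ref{lem:move} gives $\varphi_i(y)-\varphi_i(\hat u_i)\le c_i$ for both $y=\bar z$ and $y=\hat u_j$.

If $\hat\imath=j$, then $\|\nabla\ell\|\le\gamma$ gives
\[
F(\hat u_j)=\ell(\hat u_j)+\frac1m\sum_i\varphi_i(\hat u_j)\le\Phi+\gamma\|\bar z-\hat u_j\|+\frac1m\sum_{i\ne j}c_i.
\]
If $\hat\imath\ne j$, the definition of $\hat\imath$ gives $\varphi_j(\bar z)-\varphi_j(\hat u_j)\le c_{\hat\imath}$. Hence
\[
F(\bar z)=\Phi+\frac1m\sum_i\big(\varphi_i(\bar z)-\varphi_i(\hat u_i)\big)\le\Phi+\frac2m\sum_{i\ne j}c_i.
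\]
In both cases the claim follows, because $\frac2m\sum_i\varphi_i(\hat u_i)/128\le E/32$.
\end{proof}

With $\lambda$ as in Theorem~\ref{thm:upper}, define
\[
\nu:=\frac n\lambda,\qquad\sigma:=\frac R\nu,\qquad N:=K\nu,\qquad e_i:=\frac R{\sqrt N}\,\omega_i\Big(\frac R{N^{3/2}}\Big),\qquad\bar e:=\frac1m\sum_ie_i.
\]
Then $\cE(\nu,R)=\sigma\omega_-(\sigma)+\bar e$. Fix $j\in\argmax_i\omega_i(\sigma)$. In case~(ii), the epoch uses the weights
\begin{equation}\label{eq:weights}
\pi_i:=\frac14\Big(1+m\mathbf 1_{\{i=j\}}+\mathbf 1_{\{i\ne j\}}\frac{\omega_i(\sigma)}{\omega_-(\sigma)}+\frac{e_i}{\bar e}\Big),
\end{equation}
where a term with zero denominator is omitted. Their mean is at most $1$.

\begin{lemma}[Long epochs do not fail]\label{lem:success}
In either case of Theorem~\ref{thm:upper}, if $\nu\ge16$ and $\cE(\nu,R)\le2^{-21}E$, then $F(x^+)-\min_{B_R}\ell^+\le E/4$.
\end{lemma}
\begin{proof}
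Take $r=R/(\lambda N^{3/2})$. Using $nK=\lambda N$, $\lambda\ge4$ and monotonicity of $\omega_i$, we find
\[
n^2Kr\omega_i(r)\le ne_i,\qquad\frac{M_iR^2}K\le\frac{ne_i}\lambda,\qquad\frac{M_i}{q_{i,1}}\le\frac{e_i}{\pi_iE}.
\]
The last ratio is at most $m\bar e/E\le m$ in case~(i), and at most $4\bar e/E\le1$ in case~(ii). In both cases, $\log_2^+(8M_i^2/q_{i,1}^2)\le3\lambda$. Hence $\cL_i\le n(\pi_iE/2+502e_i)$. The mean of this bound is at most $nE$, so Lemmas~\ref{lem:relaxed} and~\ref{lem:omit} apply.

In case~(i), $\cosh a_i\le34m$ gives $a_i\le\lambda$. Thus $\|\bar z-\hat u_i\|\le\sigma/2$ for every $i$. Taking $\sigma_i=\sigma$, we have $\frac1m\sum_{i\ne j}\sigma_i\omega_i(\sigma_i)=\sigma\omega_-(\sigma)$.

In case~(ii), $\pi_j\ge m/4$ gives $a_j\le\log272\le\lambda$, so $\|\bar z-\hat u_j\|\le\sigma/2$. Since $\|\bar z-\hat u_i\|=a_i\sigma/12$, we may take $\sigma_i=(1+a_i)\sigma$. For $i\ne j$,
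\[
\sigma_i\omega_i(\sigma_i)\le(1+a_i)^2\sigma\omega_i(\sigma)\le4\cosh(a_i)\,\sigma\omega_i(\sigma)\le16\pi_i\cosh(a_i)\,\sigma\omega_-(\sigma).
\]
Therefore $\frac1m\sum_{i\ne j}\sigma_i\omega_i(\sigma_i)\le544\,\sigma\omega_-(\sigma)$.

In both cases, $\gamma\|\bar z-\hat u_j\|\le E/(2\nu)\le E/32$. We conclude that
\[
F(x^+)-\min_{B_R}\ell^+\le\frac E8+\frac E{32}+\frac E{32}+132\cdot544\cdot2^{-21}E\le\frac E4.\qedhere
\]
\end{proof}

\subsection{Main Result and Proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma_0$ be the initial value of $\gamma$. If $\gamma_0=0$, the origin is optimal, so assume $\gamma_0>0$.

\emph{Invariants.} We claim that $x\in B_R$, $\ell_i\le F_i$, $R\le4D$ and~\eqref{eq:inv} hold before every epoch. They hold initially, and a failure does not affect them. An acceptance preserves them by the two tests in Algorithm~\ref{alg:outer}. An expansion increases the gap by $R\|\nabla\ell\|\le\gamma R$, so it preserves~\eqref{eq:inv}. Moreover, an expansion occurs only if
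\[
F(x^+)\le\ell^+(0)-R\|\nabla\ell^+\|+\frac{\gamma R}4<\ell^+(0)-\frac R2\|\nabla\ell^+\|\le\min_{B_{R/2}}F.
\]
In that case $\|x^\star\|>R/2$, so the new radius is less than $4D$. This proves the claim. Since $F^\star\ge\ell(0)-D\|\nabla\ell\|$, the invariants imply
\begin{equation}\label{eq:cert}
F(x)-F^\star\le\gamma R+(D-R)\|\nabla\ell\|\le4\gamma D.
\end{equation}

\emph{Number of acceptances.} Let $\varepsilon:=\cE(T,D)$. Some subgradients of the $F_i$ at $x^\star$ have mean zero, so $\gamma_0\le\bar\omega(D)$. Hence $\varepsilon\ge D\bar\omega(D)/(KT)^2\ge\gamma_0D/(KT)^2$. Let $J$ be the least nonnegative integer with $4\gamma_02^{-J}D\le\varepsilon$. Then $J\le3+2\log_2(KT)$. By~\eqref{eq:cert}, the error is at most $\varepsilon$ at all times after the $J$th acceptance.

\emph{Lengths of the epochs.} Before that time, say that an epoch has level $l\in\{0,\dots,J-1\}$ if $\gamma=\gamma_02^{-(J-1-l)}$. At level $l$ we have $4\gamma D>2^l\varepsilon$. Define
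\[
n_l:=\lambda\big(16+2^{50-l/2}T\big).
\]
If $n\ge n_l$, then $\nu\ge16$, and~\eqref{eq:scale} gives
\[
\cE(\nu,R)\le\frac R{4D}\cE(\nu,4D)\le\frac{4R}D\cE(\nu,D)\le\frac{4R}D\,2^{l-25}\varepsilon\le2^{-21}\gamma R.
\]
By Lemma~\ref{lem:success}, such an epoch does not fail. The levels are visited in decreasing order, and $n_l$ increases as $l$ decreases. Consequently $n\le2n_l\le2n_0$ throughout level $l$.

\emph{Total cost.} An epoch uses at most $34n$ rounds. The failed epochs have distinct powers of two $n<n_0$, so together they use at most $68n_0$ rounds. There are at most $\log_2(4D/\eta)$ expansions, each using at most $68n_0$ rounds. The accepted epochs use at most $68\sum_{l<J}n_l\lesssim\lambda(J+T)$ rounds. Add these three bounds and the initial round. The theorem follows from $n_0\lesssim\lambda T$ and $J\lesssim T+\log K$.
\end{proof}

\section{Lower bound}\label{app:lower}

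Replacing $F_i(x)$ by $F_i(Dx)/D$ and $\omega_i(r)$ by $\omega_i(Dr)$ reduces the proof to $D=1$.

Call $\psi:\R^d\to\R$ \emph{admissible} if it is convex and $2$-Lipschitz with $|\psi(0)|\le1$. For $\mu\in(0,1]$, define
\[
\psi^\vee(x):=\max\{\psi(x),\,3\|x\|-5\},\qquad S\psi(x):=\min_p\Big\{\psi^\vee(p)+\frac{\|p-x\|^2}{2\mu}\Big\}.
\]
The function $\psi^\vee$ is $3$-Lipschitz and equals $3\|x\|-5$ when $\|x\|\ge6$. We use the following standard properties of its Moreau envelope $S\psi$:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item It is convex and has the same minimizers and minimum value as $\psi^\vee$.
\item It satisfies $S\psi\ge\psi^\vee-9\mu/2$.
\item Its gradient is $(x-p)/\mu$, where $p$ is the minimizer above. This gradient has norm at most $3$ and is $1/\mu$-Lipschitz.
\end{itemize}
Since $\omega_i(\mu)\min\{r/\mu,1\}\le\omega_i(r)$, the function $\frac16\omega_i(\mu)S\psi$ satisfies Assumption~\ref{ass:mod} with modulus $\omega_i$.

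\begin{lemma}[Truncation]\label{lem:trunc}
Let $\psi'\le\psi$ be admissible, and let $p$ be the minimizer that defines $S\psi'(x)$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item If $\|p\|\ge6$ or $\psi(p)=\psi'(p)$, then $S\psi$ and $S\psi'$ have the same value and gradient at $x$.
\item If $\psi'$ is invariant under translations along $v$, then $|\ip vp|\le|\ip vx|$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), we have $\psi^\vee\ge(\psi')^\vee$ with equality at $p$. Thus $p$ is also the minimizer that defines $S\psi(x)$.

For (b), note that $(x-p)/\mu\in\partial(\psi')^\vee(p)$. The radial piece is inactive at the origin. This vector is therefore the sum of a vector orthogonal to $v$ and a nonnegative multiple of $p$. So $\ip vx=(1+a)\ip vp$ for some $a\ge0$.
\end{proof}

\begin{lemma}[Hidden directions]\label{lem:hidden}
Let $v_1,\dots,v_n$ be a uniformly random orthonormal frame in $\R^d$. Consider $Q$ random points, each a function of $v_1,\dots,v_k$ for its own deterministic $k<n$. If $d\ge n+2Qn/\beta^2$, then with probability at least $1/2$, every such point $x$ satisfies $|\ip{v_j}x|\le\beta\|x\|$ for all $j>k$.
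\end{lemma}
\begin{proof}
Given $v_1,\dots,v_k$, the vector $v_j$ is uniform on the unit sphere of their orthogonal complement. The conditional mean of $\ip{v_j}x^2$ is therefore at most $\|x\|^2/(d-n)$. Apply Markov's inequality and a union bound.
\end{proof}

\subsection{Main Result and Proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound for each term of~\eqref{eq:rate} separately. Fix the random seed of the algorithm. We may assume that each client makes exactly $K$ queries per round and that all answers are shared at the end of each round.

Both constructions use a random frame $v_1,\dots,v_n$ and the parameters
\[
\delta:=\frac1{8n^{3/2}},\qquad\beta:=\frac\delta{36}.
\]
In each we define a \emph{truncated run}, in which queries are answered using truncated losses. We apply Lemma~\ref{lem:hidden} to its $mKT$ queries and its output, and work on the resulting event. We then show that every truncated answer equals the true answer. By induction over the queries, the true run coincides with the truncated run on this event. By Lemma~\ref{lem:trunc}(a), we only need to check queries $x$ for which the corresponding point $p$ has $\|p\|<6$. Such queries satisfy $\|x\|\le6+3\mu\le9$.

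\medskip
\emph{The communication term.} Let $n:=T+1$ and $\mu:=1/(36n)$. Define the links
\[
\chi_1(x):=n^{-1/2}-\ip{v_1}x-\delta,\qquad\chi_j(x):=\ip{v_{j-1}-v_j}x-\delta\quad(2\le j\le n).
\]
For $b\in\{0,1\}$, set
\[
\psi^b(x):=\Big(\sum_{j\le n,\ j\equiv b\ (\mathrm{mod}\ 2)}\max\{\chi_j(x),0\}^2\Big)^{1/2}.
\]
Links of the same parity have orthogonal gradients of norm at most $\sqrt2$. Hence $\psi^b$ is admissible, and it remains admissible when links are deleted.

Sort the clients by decreasing $\omega_i(\mu)$ and assign them alternately to groups $I_1$ and $I_0$. Then
\[
\frac1m\sum_{i\in I_b}\omega_i(\mu)\ge\frac12\omega_-(\mu),\qquad b\in\{0,1\}.
\]
Give client $i\in I_b$ the loss $F_i:=\frac16\omega_i(\mu)S\psi^b$. All these losses are nonnegative and vanish at the unit vector $n^{-1/2}\sum_jv_j$. So Assumption~\ref{ass:min} holds and $F^\star=0$.

In round $t$ of the truncated run, delete all links with index greater than $t$. For a client in $I_b$, let $k\in\{t-1,t\}$ have parity $b$. Its truncated loss depends only on $v_1,\dots,v_k$, and all answers from earlier rounds depend only on $v_1,\dots,v_{t-1}$. Its queries in round $t$ are thus functions of $v_1,\dots,v_k$.

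The links deleted from this client's loss have index at least $k+2$, so they involve only vectors $v_j$ with $j>k$. By Lemma~\ref{lem:trunc}(b), $|\ip{v_j}p|\le9\beta$ for these vectors. Each deleted link is therefore at most $18\beta-\delta<0$ at $p$, and Lemma~\ref{lem:trunc}(a) shows that the answer is correct.

The output $\hat x$ is a function of $v_1,\dots,v_T$. If $\|\hat x\|<6$, then
\[
\sum_{j=1}^n\chi_j(\hat x)=n^{-1/2}-\ip{v_n}{\hat x}-n\delta\ge n^{-1/2}-2n\delta=\frac3{4\sqrt n}.
\]
By Cauchy--Schwarz, $\psi^0(\hat x)+\psi^1(\hat x)\ge3/(4n)$. If $\|\hat x\|\ge6$, the radial piece is at least $13$. In either case,
\[
S\psi^0(\hat x)+S\psi^1(\hat x)\ge\frac3{4n}-9\mu=\frac1{2n}.
\]
Since $\mu\ge1/(72T)$, we obtain $F(\hat x)-F^\star\ge\omega_-(\mu)/(24n)\gtrsim T^{-1}\omega_-(1/T)$.

\medskip
\emph{The local term.} Now let $n:=KT+1$ and $\mu:=\delta/12$. Define the admissible functions
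\[
\psi_k(x):=\max\Big\{-n^{-1/2},\ \max_{j\le k}\big(\ip{v_j}x-j\delta\big)\Big\},\qquad1\le k\le n,
\]
and set $F_i:=\frac16\omega_i(\mu)S\psi_n$. The minimum of $S\psi_n$ is $-n^{-1/2}$, attained at the unit vector $-n^{-1/2}\sum_jv_j$.

In the truncated run, answer the $k$th query of each client, counted over all rounds, using $\psi_k$. That query is a function of $v_1,\dots,v_{k-1}$. Hence $|\ip{v_j}p|\le9\beta+3\mu=\delta/2$ for all $j\ge k$. For $j>k$, it follows that $\ip{v_j}p-j\delta\le\ip{v_k}p-k\delta$. Thus $\psi_n(p)=\psi_k(p)$, and the answer is correct.

The output is a function of $v_1,\dots,v_{n-1}$. Treating the cases $\|\hat x\|<6$ and $\|\hat x\|\ge6$ as before, we get $\psi_n^\vee(\hat x)\ge-6\beta-n\delta$. Consequently,
\[
S\psi_n(\hat x)+n^{-1/2}\ge n^{-1/2}-6\beta-n\delta-\frac{9\mu}2\ge\frac3{4\sqrt n}.
\]
Since $\mu\ge(KT)^{-3/2}/272$, we obtain $F(\hat x)-F^\star\ge\bar\omega(\mu)/(8\sqrt n)\gtrsim(KT)^{-1/2}\bar\omega((KT)^{-3/2})$.

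\medskip
For every seed, each of the two bounds holds with probability at least $1/2$ over the frame, and the error is always nonnegative. Averaging over the seed shows that, for some fixed frame, the expected error is at least half of that bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
The lower bound is Theorem~\ref{thm:lower}. With $\eta=D$, Theorem~\ref{thm:upper}(ii) gives error $\cE(T',D)$ after $C'(T'+\log K)$ rounds, for an absolute constant $C'\ge1$. Take $T'=T/(2C')$. If $T\ge C\log(2K)$ with $C$ large enough, then $T'\ge1$ and this number of rounds is at most $T$. Finally, \eqref{eq:scale} gives $\cE(T',D)\le(2C')^2\cE(T,D)$.
\end{proof}

\end{document}
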